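\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\operatorname{E}}

\begin{document}

\title{A Short Proof of the Limit on\\ Community Detection with Colored Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the exact recovery threshold for two equal communities with $m$ edge colors, due to Jog and Loh and to Ryu and Chung. An edge of color $i$ appears with probability $\alpha_i\log n/n$ inside a community and $\beta_i\log n/n$ across. Let $D=\sum_{i=1}^m(\sqrt{\alpha_i}-\sqrt{\beta_i})^2$. For $D>2$, the maximum likelihood (ML) estimator fails with probability $O(n^{1-D/2})$. For $0<D<2$, it succeeds with probability at most $\exp(-n^{1-D/2-o(1)})$, however ties are broken. The converse rests on the pigeonhole principle and the Cauchy--Schwarz inequality. It needs no large deviation theorem, Poisson approximation, auxiliary set of vertices, or covariance estimate.
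\end{abstract}

\section{Introduction}

Exact community detection asks for a hidden partition of the vertices of a random graph, with no vertex misplaced. For the stochastic block model (SBM) with two communities, the threshold was found by Abbe, Bandeira and Hall \cite{ABH} and by Mossel, Neeman and Sly \cite{MNS}. Abbe and Sandon \cite{AS} treated several communities. Jog and Loh \cite{JL} and Ryu and Chung \cite{RC} obtained the threshold for colored edges, showing that below it the ML estimator fails with probability at least $1/3$.

The converse is the harder half of this result. One must show that a given vertex looks misplaced with probability well above $1/n$, and then overcome the dependence between vertices. We know of three ways of doing so. The proofs in \cite{ABH,JL,RC} pass to a small set of vertices, bound the effect of the edges inside it, and prove a large deviation lower bound with a margin that absorbs this effect. The proofs in \cite{MNS,Abbe} use the second moment method and estimate the correlation between two vertices. The third way, which is the closest to ours, is that of \cite{AS} and of Dhara, Gaudio, Mossel and Sandon \cite[Section 4]{DGMS}. In the latter form, one keeps the vertices that are isolated within a small set, computes the probability of an ambiguous degree profile by Poisson approximation and Stirling's formula, and uses Chebyshev's inequality to produce many ties.

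Our proof also exchanges two vertices, and it borrows from \cite{AS,DGMS} the idea of a vertex that sees both communities alike. It saves work in three places. First, a suitable degree profile is found by pigeonhole, as in the method of types \cite{Csiszar}, and is never computed. Second, dependence is handled by the fact that an edge has only two ends, through a special case of Finner's inequality \cite{Finner} (see also \cite{GLSS}), whose short proof we include. Third, the resulting bound is strong enough to give \emph{every} vertex a misplaced-looking non-neighbor in the other community. Using this twice yields two non-adjacent vertices to exchange, so no margin is needed. The tools are classical, but we have not seen this use of them. For achievability we follow the union bound of \cite{ABH,JL} and only shorten its summation.

The model is as follows. An even number $n$ of vertices is split into communities $A$ and $B$ of size $n/2$. We call such an unordered split a \emph{bisection}. A pair of vertices is \emph{inner} if it lies in one community and \emph{cross} otherwise. Each pair $uv$ independently receives a color $X_{uv}\in\{0,1,\dots,m\}$, where $0$ means no edge. The color has distribution $p$ on inner pairs and $q$ on cross pairs, with
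\[
p_i=\frac{\alpha_i\log n}{n},\quad q_i=\frac{\beta_i\log n}{n}\quad(1\le i\le m),\qquad
p_0=1-\sum_{i=1}^m p_i,\quad q_0=1-\sum_{i=1}^m q_i .
\]
The integer $m$ and the numbers $\alpha_i,\beta_i>0$ are fixed, and $n$ is always sufficiently large.

Section II describes the ML rule and the effect of exchanging two vertices. Section III proves achievability (Theorem~\ref{thm:ach}) and the converse (Theorem~\ref{thm:con}). No result from the cited papers is assumed.

\section{The Maximum Likelihood Rule}

The ML estimator returns a bisection that maximizes the probability of the observed colored graph $G$. Give color $i$ the weight
\[
w(i)=\log\frac{p_i\,q_0}{q_i\,p_0},\qquad\text{so that } w(0)=0 .
\]
Then
\[
\log\Pr(G\mid A,B)=\sum_{\text{all }uv}\log q_{X_{uv}}+2\binom{n/2}{2}\log\frac{p_0}{q_0}+\sum_{\text{inner }uv}w(X_{uv}).
\]
Only the last sum depends on the bisection, so ML maximizes the total inner weight.

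From now on $\{A,B\}$ is the true bisection. Define the \emph{gain} of a vertex $v$ by
\[
g(v)=\sum_{x:\ vx\text{ cross}}w(X_{vx})-\sum_{x:\ vx\text{ inner}}w(X_{vx}).
\]
When $u\in A$ and $v\in B$ are exchanged, every pair containing $u$ or $v$ switches between inner and cross, except $uv$, which stays cross. The inner weight therefore changes by
\begin{equation}\label{eq:swap}
g(u)+g(v)-2w(X_{uv}).
\end{equation}
In particular, \emph{if two non-adjacent vertices in different communities both have positive gain, then some bisection is strictly more likely than the true one.}

\section{Limit on Exact Detection}

Let
\[
D=\sum_{i=1}^m\big(\sqrt{\alpha_i}-\sqrt{\beta_i}\big)^2,\qquad \rho=\sum_{i=0}^m\sqrt{p_iq_i}\le 1 .
\]
If $D=0$, all bisections are equally likely and $G$ says nothing about the communities. As in \cite{RC}, we set this case aside. Both proofs depend on $D$ through the identity for the squared Hellinger distance,
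\[
1-\rho=\frac12\sum_{i=0}^m\big(\sqrt{p_i}-\sqrt{q_i}\big)^2=\frac{D\log n}{2n}+\frac12\big(\sqrt{p_0}-\sqrt{q_0}\big)^2 .
\]
The last term is nonnegative and $O(\log^2 n/n^2)$, so
\begin{equation}\label{eq:rho}
(1-o(1))\,n^{-D/2}\le\rho^n\le n^{-D/2}.
\end{equation}

\subsection{Achievability}

\begin{thm}\label{thm:ach}
Suppose $D>2$. With probability $1-O(n^{1-D/2})$, the true bisection is the unique maximizer of the likelihood.
\end{thm}

\begin{IEEEproof}
Any other bisection $\{A',B'\}$ arises by exchanging $k$ vertices of $A$ with $k$ vertices of $B$, for some $1\le k\le n/4$. A pair switches between inner and cross when exactly one of its ends moves, and there are $2k(n-2k)$ such pairs. Hence the probability that $\{A',B'\}$ is at least as likely as $\{A,B\}$ is at most
\begin{equation}\label{eq:pair}
\sum_G\sqrt{\Pr(G\mid A,B)\Pr(G\mid A',B')}=\rho^{2k(n-2k)}\le n^{-Dk(n-2k)/n}.
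\end{equation}
Write $D/2=1+\epsilon$ and $x=2k/n\le1/2$. We have $\binom{n/2}{k}\le(e/x)^k$, and convexity gives $n^x\le 1-x+xn\le 2xn$. Thus
\[
\binom{n/2}{k}^2 n^{-Dk(n-2k)/n}\le\left(\frac{e\,n^{x}}{xn}\,n^{-\epsilon(1-x)}\right)^{2k}\le\big(4e^2n^{-\epsilon}\big)^k .
\]
The sum over $k\ge1$ is $O(n^{-\epsilon})$, and the union bound finishes the proof.
\end{IEEEproof}

\subsection{Converse}

\begin{thm}\label{thm:con}
Suppose $0<D<2$. With probability at least $1-\exp(-n^{1-D/2-o(1)})$, some bisection is strictly more likely than the true one. In particular, the ML estimator fails with probability tending to $1$.
\end{thm}

For $u$ and $v$ in different communities, call $v$ a \emph{partner} of $u$ if $X_{uv}=0$ and $g(v)>0$. This event depends only on the pairs that contain $v$. We use two lemmas to show that every vertex has a partner.

\begin{lem}\label{lem:one}
For $u$ and $v$ in different communities, the probability $\delta$ that $v$ is a partner of $u$ satisfies $\delta\ge n^{-D/2-o(1)}$.
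\end{lem}

\begin{IEEEproof}
Apart from $uv$, the vertex $v$ lies in $h=n/2-1$ inner pairs and $h$ cross pairs. The \emph{type} $t=(t_0,\dots,t_m)$ of a list of $h$ colors records how often each color occurs. For $h$ independent draws from a distribution $\pi$, it has probability
\[
\pi[t]=\frac{h!}{t_0!\cdots t_m!}\prod_{i=0}^m\pi_i^{t_i}.
\]
With probability $q_0\,p[s]\,q[s']$, we have $X_{uv}=0$ and the inner and cross lists have types $s$ and $s'$. In that case $g(v)=\sum_i(s'_i-s_i)w(i)$.

Consider the distribution $r_i=\sqrt{p_iq_i}/\rho$, and put $K=\lceil\log^2n\rceil$. Among $h$ draws from $r$, the expected number of nonzero colors is $O(\log n)$. By Markov's inequality, there are fewer than $K$ of them with probability at least $1/2$. At most $K^m$ types have $t_1+\dots+t_m<K$, so one such type $t$ has $r[t]\ge1/(2K^m)$. For this type,
\[
p[t]\,q[t]=\rho^{2h}\,r[t]^2\ge\frac{\rho^n}{4K^{2m}} .
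\]

Taking $s=s'=t$ gives gain zero, and one more edge breaks the tie. Fix a color $c$ with $\alpha_c\ne\beta_c$, so that $w(c)\to\log(\alpha_c/\beta_c)\ne0$. Obtain $t'$ from $t$ by turning one non-edge into an edge of color $c$. Since $t_0p_c\ge(h-K)p_c\ge1$,
\[
\frac{p[t']}{p[t]}=\frac{t_0\,p_c}{(t_c+1)\,p_0}\ge\frac1K,
\]
and the same holds for $q$. The choices $(s,s')=(t,t')$ and $(t',t)$ give the gains $w(c)$ and $-w(c)$, one of which is positive. Hence $\delta\ge q_0\rho^n/(4K^{2m+1})$, which is $n^{-D/2-o(1)}$ by \eqref{eq:rho}.
\end{IEEEproof}

\begin{lem}[Finner \cite{Finner}]\label{lem:cs}
Let $f_1,\dots,f_\ell\ge0$ be functions of independent, finitely valued random variables $Y_1,\dots,Y_d$. If each variable is an argument of at most two of the functions, then
\[
\E\prod_j f_j\le\prod_j\big(\E f_j^2\big)^{1/2}.
\]
\end{lem}

\begin{IEEEproof}
We use induction on $d$, the case $d=0$ being trivial. Let $\E_d$ average over $Y_d$ alone, and put $\tilde f_j=(\E_d f_j^2)^{1/2}$. At most two factors involve $Y_d$, so the Cauchy--Schwarz inequality gives $\E_d\prod_j f_j\le\prod_j\tilde f_j$. The functions $\tilde f_j$ satisfy the hypothesis with $d-1$ variables, and $\E\tilde f_j^2=\E f_j^2$.
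\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:con}]
Fix a vertex $u$. For each of the $n/2$ vertices $v$ in the other community, let $f_v$ be the indicator that $v$ is not a partner of $u$. A color $X_{xy}$ can be an argument only of $f_x$ and $f_y$, so Lemma~\ref{lem:cs} shows that $u$ has no partner with probability at most $(1-\delta)^{n/4}$. By the union bound and Lemma~\ref{lem:one},
\[
\Pr(\text{some vertex has no partner})\le n\,e^{-n\delta/4}\le\exp\big(-n^{1-D/2-o(1)}\big).
\]

Suppose that every vertex has a partner. Let $u$ be a partner of any vertex, and let $v$ be a partner of $u$. Then $u$ and $v$ lie in different communities, are non-adjacent, and both have positive gain. By \eqref{eq:swap}, exchanging them strictly increases the likelihood.
\end{IEEEproof}

\begin{rem}
The computations in \cite{RC} omit the factor $q_0/p_0$ from the weights, taking $w(0)=0$ and $w(i)=\log(p_i/q_i)$ for $i\ge1$. Both theorems also hold for the rule that maximizes this inner weight. The converse used only $w(0)=0$ and $w(c)\ne0$. For achievability, let $\Delta$ be the change in inner weight from $\{A,B\}$ to $\{A',B'\}$, and let $\gamma=\sum_{i=1}^m\sqrt{p_iq_i}$. Since $k(n-2k)$ pairs switch in each direction, Markov's inequality and $y\le e^{y-1}$ give
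\[
\Pr(\Delta\ge0)\le\E e^{\Delta/2}=\big[(p_0+\gamma)(q_0+\gamma)\big]^{k(n-2k)}\le n^{-Dk(n-2k)/n},
\]
which is the same bound as \eqref{eq:pair}.
\end{rem}

\end{document}
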